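# An elementary proof of the representation theorem for blip-free exchangeable interaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record of e-mails, calls or articles becomes a network when the names of the participants are erased and the interactions keep their numbers. Dempsey, Oselio and Hero showed that an infinite network of this kind, if it is exchangeable and every observed interaction recurs infinitely often, is a mixture of networks generated by independent draws. We give a short, self-contained proof of their theorem. The shortest earlier argument known to us gives the participants continuous random labels, invokes de Finetti's theorem on an uncountable space, and then converts back to discrete labels. Our proof uses neither random labels nor de Finetti's theorem. It obtains the mixing measure from three elementary computations with empirical frequencies.

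## 1. Introduction

Many networks are observed one interaction at a time, and each interaction has internal structure: an e-mail has a sender and receivers, and an article has subjects and authors. Dempsey, Oselio and Hero (2019) [1] model such data by random networks whose law does not depend on the order of the interactions. Their models rest on a representation theorem [1, Theorem 3.2]. It says that every such network without *blips*, or non-recurring interactions, can be generated by choosing a distribution on interactions at random and then sampling from it independently.

The obstacle to a proof is that the symmetry holds only after the participants' names are erased. Once names are assigned, say in order of appearance, the sequence of interactions is usually not exchangeable. The standard remedy is to restore exchangeability by randomizing the names.

We show that it need not be restored. Although empirical frequencies depend on the names, the Euclidean distance between two empirical frequency vectors depends only on which interactions are equal. Its mean square can therefore be computed exactly, and this shows that the frequencies converge. Two more name-free computations show that the limit has total mass one and generates the network.

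### 1.1. Relevant prior work on representation theorems

When each interaction consists of one element, the network is a partition. Kingman (1978, 1982) [2, 3] represented exchangeable partitions through their limiting ranked frequencies, and Pitman (1995) [4] worked with frequencies in order of appearance. Aldous (1985) [5, Section 11] deduced Kingman's theorem from de Finetti's by marking the blocks with independent uniform variables.

Crane and Dempsey (2018, 2019) [6, 7] established the representation for edge exchangeable networks and more general relational structures. Campbell, Cai and Broderick (2018) [8] did so for trait allocations. The proofs in [7, 8] follow Aldous's method. Its most concise form that we know is due to Janson (2018) [9, Remark 4.4 and the ensuing discussion]. These works also treat blips, which the theorem of [1] excludes. The proof in [1] is deferred to a supplement that we have not seen, so we compare with [7, 8, 9].

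Our ingredients are classical for exchangeable *sequences*. The mean-square calculation goes back to Khinchin (1932) [10] and de Finetti (1937) [11]. The comparison of sampling with and without replacement underlies Heath and Sudderth (1976) [12] and Diaconis and Freedman (1980) [13]. Relating unseen mass to unrepeated observations is the idea of the Good–Turing estimate [14]. Our contribution is to combine these calculations so that they apply directly to a non-exchangeable representative of the network.

### 1.2. Outline and main contributions

1. Section 2 recalls the setting, and Section 3 states the representation theorem with the hypotheses and conclusion of [1].
2. Section A of the appended supplement proves it in three steps. The only limit theorems needed are monotone convergence, bounded convergence and Fatou's lemma.
3. Section 4 records two by-products for exchangeable networks. In the blip-free case, the mean-square error of the empirical frequencies has an exact formula. Also, the representation holds as soon as every observed element recurs.

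## 2. Interaction data and networks

We begin with the objects of [1].

**Definition 2.1 (Interactions and relabelings).** Let $\mathcal P_1,\mathcal P_2$ be countable populations, either identical or regarded as disjoint. An *interaction* is a member of the countable set
$$\mathcal E=\operatorname{fin}(\mathcal P_1)\times\operatorname{fin}(\mathcal P_2),$$
where $\operatorname{fin}(\mathcal P)$ is the set of finite multisets from $\mathcal P$. A *relabeling* is a pair $\rho=(\rho_1,\rho_2)$ of permutations of the two populations, with $\rho_1=\rho_2$ if the populations are identical. It acts on an interaction by renaming each element.

**Example 2.2 (Messages and articles).** With one population, $(\{a\},\{b,c\})$ records a message from $a$ to $b$ and $c$. With two populations, it records an article on subject $a$ by authors $b$ and $c$.

### 2.1. Networks with labeled interactions

The *network* $[x_1,x_2,\ldots]$ of a finite or infinite sequence in $\mathcal E$ is its equivalence class under applying one relabeling to all terms. An infinite network $\mathbf y=[x_1,x_2,\ldots]$ has restrictions $\mathbf y_k=[x_1,\ldots,x_k]$, and there are countably many networks of each finite length $k$.

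As in [7], infinite networks carry the $\sigma$-field generated by the *cylinders* $\{\mathbf y:\mathbf y_k=y\}$. Two cylinders are nested or disjoint, so their probabilities determine a law.

**Remark 2.3 (Generality).** Countability costs nothing, because an infinite population has the same finite networks as any countably infinite subset of it. The proof of Theorem 3.2 uses only that a group acts on the countable set $\mathcal E$. It therefore covers interactions with any finite number of components.

## 3. Exchangeable networks and their representation

For a permutation $\sigma$ of $\mathbb N$ and $\mathbf y=[x_1,x_2,\ldots]$, put $\mathbf y^\sigma=[x_{\sigma^{-1}(1)},x_{\sigma^{-1}(2)},\ldots]$.

**Definition 3.1 (Exchangeable and blip-free networks).** A random infinite network $\mathbf Y$ is *exchangeable* if $\mathbf Y^\sigma$ has the law of $\mathbf Y$ for every $\sigma$. A network $[x_1,x_2,\ldots]$ is *blip-free* if each $x_i$ occurs infinitely often in the sequence.

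Let $\mathcal F$ be the simplex of probability distributions on $\mathcal E$, with the $\sigma$-field generated by its coordinates. For $g\in\mathcal F$, let $\epsilon_g$ be the law of the network of an i.i.d. sequence drawn from $g$. The cylinder of a network $y$ of length $k$ has probability
$$\epsilon_g(y)=\sum_{(e_1,\ldots,e_k)\in y}g(e_1)\cdots g(e_k). \tag{1}$$
This is measurable in $g$, and hence so is $\epsilon_g(B)$ for every event $B$, by the $\pi$–$\lambda$ theorem.

The following is Theorem 3.2 of [1]. We prove it in Section A.

**Theorem 3.2 (Representation without blips).** *If $\mathbf Y$ is exchangeable and almost surely blip-free, then some probability measure $\phi$ on $\mathcal F$ satisfies*
$$\operatorname{pr}(\mathbf Y\in\cdot)=\int_{\mathcal F}\epsilon_g(\cdot)\,\phi(dg).$$

### 3.1. Empirical frequencies

To describe $\phi$, we name the elements by a fixed rule. Enumerate $\mathcal E$, and recursively let $X_n$ be the first $e\in\mathcal E$ with
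$$[X_1,\ldots,X_{n-1},e]=\mathbf Y_n .$$
Such an $e$ exists, since any representative of $\mathbf Y_n$ can be relabeled so that it begins with $X_1,\ldots,X_{n-1}$. Each $X_n$ is a function of the discrete variable $\mathbf Y_n$, so it is measurable.

Given distinct $i_1,\ldots,i_k$, choose a finite permutation $\sigma$ with $\sigma(i_j)=j$ for $j\le k$. Then $[X_{i_1},\ldots,X_{i_k}]=(\mathbf Y^\sigma)_k$. For exchangeable $\mathbf Y$ it follows that
$$[X_{i_1},\ldots,X_{i_k}]\ \text{ has the law of }\ \mathbf Y_k\qquad(i_1,\ldots,i_k\text{ distinct}). \tag{2}$$
We use exchangeability only through (2). Define
$$f_n(e)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i=e\},\qquad p=\operatorname{pr}(X_1=X_2).$$
The measure $\phi$ will be the law of $f=\lim_{r\to\infty} f_{2^r}$.

**Remark 3.3 (Comparison with random labeling).** De Finetti's theorem does not apply to $(X_n)$. For calls between two distinct people, for example, $X_1$ is deterministic, while $X_2$ differs from it with probability $1-p$. After choosing a representative, a proof of Theorem 3.2 along the lines of [7, 8, 9] must therefore:

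1. attach independent uniform labels and check that the new sequence is exchangeable;
2. apply de Finetti's theorem to interactions with elements in $[0,1]$;
3. deduce from the absence of blips that the directing measure is purely atomic;
4. enumerate its atoms measurably, to return to $\mathcal F$.

The proof in Section A needs none of these steps. It also uses no conditional expectations, martingales or compactness.

## 4. Further properties

The same calculations give two further facts, both proved in Section B. The first measures how well $n$ interactions estimate the limiting frequencies.

**Proposition 4.1.** *If $\mathbf Y$ is exchangeable and almost surely blip-free, then for every $m\ge1$,*
$$\mathbb E\sum_{e\in\mathcal E}\bigl(f_m(e)-f(e)\bigr)^2=\frac{1-p}{m}.$$

In [7, 9], a blip is an *element* that appears in only one interaction. Excluding such elements is formally weaker than the condition in Definition 3.1, and the proof covers this reading too.

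**Proposition 4.2.** *The conclusion of Theorem 3.2 holds if $\mathbf Y$ is exchangeable and, almost surely, every element appearing in some $X_i$ also appears in some $X_j$ with $j\ne i$.*

## 5. Concluding remarks

The representation of a blip-free exchangeable network depends on three questions: whether two interactions are equal, whether an interaction belongs to a given list of others, and which network a subsample forms. None of the answers depends on the names of the participants. This is why a fixed naming rule suffices, and why the argument can stay on the countable set in which the theorem is stated.

## Supplementary material

### A. Proof of Theorem 3.2

**Step 1: the frequencies converge.** By (2), $\operatorname{pr}(X_i=X_j)=p$ whenever $i\ne j$. So for $m\le n$,
$$\mathbb E\sum_e f_m(e)f_n(e)=\frac1{mn}\sum_{i\le m}\sum_{j\le n}\operatorname{pr}(X_i=X_j)=p+\frac{1-p}{n}.$$
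Expanding the square gives
$$\mathbb E\sum_e\bigl(f_m(e)-f_n(e)\bigr)^2=(1-p)\Bigl(\frac1m-\frac1n\Bigr). \tag{3}$$
In particular $\mathbb E|f_{2^r}(e)-f_{2^{r+1}}(e)|\le2^{-r/2}$, which is summable in $r$. Hence, almost surely, $f(e)=\lim_r f_{2^r}(e)$ exists for all $e$ in the countable set $\mathcal E$. Write $f(A)=\sum_{e\in A}f(e)$, and likewise for $f_n$. By Fatou's lemma, $f(\mathcal E)\le1$. From now on, $n\to\infty$ through powers of two.

**Step 2: no mass is lost.** Let $A_m=\{X_1,\ldots,X_m\}$. For $i>m$, applying (2) to the indices $i,1,\ldots,m$ gives
$$\operatorname{pr}(X_i\in A_m)=\operatorname{pr}\bigl(X_1\in\{X_2,\ldots,X_{m+1}\}\bigr)=:q_m .$$
Since $\mathbf Y$ is almost surely blip-free, $q_m\to1$. Since $A_m$ is finite, $f_n(A_m)\to f(A_m)$ almost surely, and bounded convergence yields
$$\mathbb E f(\mathcal E)\ \ge\ \mathbb E f(A_m)=\lim_n\frac1n\sum_{i\le n}\operatorname{pr}(X_i\in A_m)=q_m .$$
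Thus $f(\mathcal E)=1$ almost surely. Let $\phi$ be the law of $f$ on $\mathcal F$.

**Step 3: the limit generates the network.** Fix a network $y$ of length $k$. Substituting $f_n$ in (1) gives
$$\epsilon_{f_n}(y)=\frac1{n^k}\sum_{i_1,\ldots,i_k\le n}\mathbf 1\bigl\{[X_{i_1},\ldots,X_{i_k}]=y\bigr\}.$$
The terms with a repeated index form a fraction at most $\binom k2/n$ of all terms. By (2), every other term has mean $\operatorname{pr}(\mathbf Y_k=y)$. Fatou's lemma, applied to the sum in (1) and to the expectation, now gives
$$\mathbb E\,\epsilon_f(y)\ \le\ \lim_n\mathbb E\,\epsilon_{f_n}(y)=\operatorname{pr}(\mathbf Y_k=y).$$
Both sides sum to one over the networks $y$ of length $k$, the left side by Step 2. So equality holds for every $y$. The law of $\mathbf Y$ and $\int\epsilon_g\,\phi(dg)$ agree on all cylinders, and are therefore equal. ∎

### B. Proofs for Section 4

*Proof of Proposition 4.1.* Almost surely, the probability vectors $f_{2^r}$ converge coordinatewise to the probability vector $f$. By Scheffé's lemma they converge in $\ell^1$, and hence in $\ell^2$. The sum inside the expectation in (3) is at most $2$, so we may let $n=2^r\to\infty$ there by bounded convergence. ∎

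*Proof of Proposition 4.2.* Only Step 2 used the absence of blips. In that step, let $A_m$ instead be the set of interactions that have at most $m$ entries, counted with multiplicity, and whose elements all appear in $X_1,\ldots,X_m$. This set is finite, and whether $X_i\in A_m$ is determined by $[X_i,X_1,\ldots,X_m]$.

By (2), for $i>m$ the probability $q_m=\operatorname{pr}(X_i\in A_m)$ equals the probability that $X_1$ has at most $m$ entries, all of which appear in $X_2,\ldots,X_{m+1}$. The hypothesis gives $q_m\to1$, and the rest of the proof is unchanged. ∎
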